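# Competing with the Best Sparse Preconditioner in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparsified Online Newton method (SONew) of Devvrit et al. preconditions gradients with a matrix of prescribed sparsity. Its regret theorem covers the tridiagonal pattern and gives the worst-case rate of gradient descent. We give a variant that competes with the best preconditioner of any prescribed pattern, chosen in hindsight separately for each comparator. Let $B$ be the regret bound of that preconditioner, with polylogarithmic damping. For a fixed pattern of treewidth $k\ge1$, the regret is at most
$$\epsilon+(1+o(1))\,B\sqrt{k\ln T+2\ln(1+B/\epsilon)}$$
whenever $B/\epsilon$ is polynomially bounded in the horizon $T$. Both coefficients, $k$ and $2$, are optimal for every chordal pattern, including the tridiagonal and banded ones. Up to a constant factor, the bound is attained with $O(nk)$ time per step and $O(nk)$ memory in dimension $n$. One choice of $\epsilon$ recovers the SONew bound for every pattern, with no assumption on the iterates. We also show that a dependence on treewidth is necessary for all patterns, and we obtain polylogarithmic regret for losses that are strongly convex relative to an unknown sparse preconditioner.

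## 1 Introduction

Full-matrix AdaGrad [11] and the online Newton step [15] exploit correlations between gradient coordinates, but they store $n^2$ numbers. Diagonal methods store $O(n)$ numbers and ignore the correlations. SONew [10] lies between the two. It fixes a sparsity graph $\mathcal G$, records second moments of the gradients on the edges of $\mathcal G$, and obtains a $\mathcal G$-sparse preconditioner from a LogDet problem.

The known guarantee does not show what these edges are worth. Theorem 3.3 of [10] treats the tridiagonal graph. It gives regret $O(\sqrt n\,G_\infty D_2\sqrt T)$ if $\|g_t\|_\infty\le G_\infty$ and all iterates stay within distance $D_2$ of the comparator. Gradient descent has the same guarantee. The general theory of adaptive regularization [14, 22] does compare against the best preconditioner in a class, but it needs the preconditioners to change monotonically. Xie et al. [22] establish this for matrix algebras, which banded matrices do not form. Full-matrix parameter-free methods [7, 20] compete with all preconditioners, but lose a factor of order $\sqrt{n\ln T}$ and use quadratic memory.

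In this paper we replace $n$ in that factor by the treewidth of $\mathcal G$. A positive definite matrix with a chordal pattern is a sum of rank-one matrices supported on cliques. Every sparse preconditioner therefore splits the comparator into pieces supported on cliques. Our method, Clique-SONew, runs small Newton-type learners on the cliques and adds their outputs. It competes with all splittings at once and never has to identify the best preconditioner. For band size $b$ it loses a factor $O(\sqrt{b\ln(nT)})$ and takes $O(nb)$ time per step, against $O(nb^3)$ for the banded solver of [10].

We then determine the loss exactly. With $O(\log\log T)$ damping levels per clique, the leading constant matches a lower bound that holds for all online algorithms and every chordal graph. For graphs that exclude a fixed minor, such as grids, the bounds match up to a constant factor. We also show that no tuning of the original SONew update has our guarantee.

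## 2 Background

We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$ and $\|x\|_A=\sqrt{x^\top Ax}$. For a graph $\mathcal G$ on $[n]$, let $S_n(\mathcal G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges. Let $S_n(\mathcal G)^{++}$ be its positive definite members, and $P_{\mathcal G}$ the orthogonal projection onto $S_n(\mathcal G)$. A vector supported on $C\subseteq[n]$ is identified with its restriction to $C$.

In round $t$ the learner plays $w_t\in\mathbb R^n$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $w_t$. As in [10], the horizon $T\ge2$ and a bound $\|g_t\|_\infty\le G_\infty$ are known. We rescale the losses so that $G_\infty=1$. The regret against $u$ is
$$R_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
We put $\theta_t=-\sum_{s\le t}g_s$ and $S_t=\sum_{s\le t}g_sg_s^\top$.

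### 2.1 The best sparse preconditioner

The update $w_{t+1}=w_t-\eta Xg_t$ with $w_1=0$ has regret at most $\frac1{2\eta}\|u\|_{X^{-1}}^2+\frac\eta2\sum_tg_t^\top Xg_t$. Optimizing over $\eta$ and $X$ in hindsight gives the case $\lambda=0$ of our benchmark
$$B_\lambda(u)=\inf_{X\in S_n(\mathcal G)^{++}}\|u\|_{X^{-1}}\sqrt{\lambda\operatorname{Tr}X+\sum_{t=1}^Tg_t^\top Xg_t}.\tag{1}$$
Our damping $\lambda$ will be polylogarithmic in $T$. Some damping is necessary (Remark A.4). The function $B_\lambda$ is positively homogeneous. Using $X\preceq(\operatorname{Tr}X)I$ on one side and $X=I$ on the other gives
$$\sqrt\lambda\,\|u\|_2\le B_\lambda(u)\le\sqrt{n(\lambda+T)}\,\|u\|_2 .$$

### 2.2 Chordal graphs and covers

A graph is *chordal* if it has a *perfect elimination order*, that is, an order in which the later neighbours of each vertex form a clique. Let $\omega(\mathcal G)$ be the size of a largest clique. The *treewidth* $\operatorname{tw}(\mathcal G)$ is the minimum of $\omega(\tilde{\mathcal G})-1$ over chordal supergraphs $\tilde{\mathcal G}$ on $[n]$. The graph of band size $b<n$ is chordal and has treewidth $b$.

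A *cover of width $k\ge1$* is a family $\mathcal C$ of at most $n$ subsets of $[n]$, each of size at most $k+1$, such that for some chordal supergraph $\tilde{\mathcal G}$ of $\mathcal G$, every clique of $\tilde{\mathcal G}$ lies in a member of $\mathcal C$. If $\mathcal G$ has an edge, the maximal cliques of an optimal $\tilde{\mathcal G}$ form a cover of width $\operatorname{tw}(\mathcal G)$.

## 3 Clique-SONew

### 3.1 Regret minimization via a LogDet potential

We first describe the learner on one set $C$ of coordinates. It uses the potential of Matrix-FreeGrad [20], with the Euclidean ball constraint replaced by an ellipsoidal one. This change gives the update a closed form.

> **Algorithm 1: Block$(C,\mu,\rho,\gamma,\phi)$.** All vectors are restricted to $C$. Let $\alpha=(1+\gamma)^{-2}$. For $t=0,1,\dots$:
>
> 1. Set $A_t=\mu I+(S_t)_{CC}$ and $s_t=\|\theta_t\|_{A_t^{-1}}$.
> 2. Set $v_t=A_t^{-1}\theta_t/\max\{1,s_t/\rho\}$ and $\psi_t=\langle v_t,\theta_t\rangle-\frac12\|v_t\|_{A_t}^2$.
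> 3. Set $\Phi_t=\phi\exp\big(\alpha\psi_t-\frac12\ln\det(A_t/\mu)\big)$.
> 4. Output $z_{t+1}=\alpha\Phi_tv_t$.

**Lemma 3.1 (Regret of one block).** *Let $\gamma\in(0,\frac12]$, $\rho\ge1$, $\mu\ge|C|\rho^2/\gamma^2$ and $\phi>0$. Then $\sum_t\langle g_t,z_t\rangle\le\phi$. If $x\ne0$ is supported on $C$ and*
$$L\ge\max\big\{1,\ \ln\det(A_T/\mu)+2\ln(\|x\|_{A_T}/\phi)\big\},$$
*then*
$$\sum_{t=1}^T\langle g_t,z_t-x\rangle\le\phi+\|x\|_{A_T}\max\big\{(1+\gamma)\sqrt L,\ (1+\gamma)^2L/\rho\big\}.$$
*If $\rho\ge\sqrt T$, the second entry of the last maximum can be omitted.*

The proof is in Appendix A.1.

### 3.2 Assembling the sparse preconditioner

The next lemma connects the blocks to the benchmark (1).

**Lemma 3.2 (Splitting the comparator).** *Let $\mathcal C$ be a cover and $\lambda>0$. Every $u$ can be written as $\sum_{C\in\mathcal C}u^C$, with $u^C$ supported on $C$ and*
$$\sum_{C\in\mathcal C}\|u^C\|_{\lambda I+S_T}\le B_\lambda(u).$$

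The splitting depends on the whole gradient sequence, but it is used only in the analysis. The algorithm adds the outputs of its blocks, following the combination rule of Cutkosky [6].

> **Algorithm 2: Clique-SONew.** Inputs: a cover $\mathcal C$ of width $k$, and $\epsilon>0$, $\gamma\in(0,\frac12]$, $\rho\ge1$, an integer $J\ge1$.
>
> 1. Set $\lambda=(k+1)\rho^2/\gamma^2$, $\tau_0=1$, and $\tau_j=T^{2^{j-J}}$ for $1\le j\le J$.
> 2. For each $C\in\mathcal C$ and $0\le j<J$, start Block$\big(C,\lambda\tau_j,\rho,\gamma,\frac{\epsilon}{2nJ}\big)$.
> 3. For each $i\in[n]$, start Block$\big(\{i\},4T,\sqrt T,\frac12,\frac\epsilon{2n}\big)$.
> 4. In round $t$, play the sum $w_t$ of all outputs and pass $g_t$ to every block.

Thus $w_{t+1}=X_t\theta_t$, where $X_t$ is a positive combination of the inverses $A_t^{-1}$ padded with zeros. Suppose that $\mathcal G$ is chordal and $\mathcal C$ consists of its maximal cliques. Then $X_t\in S_n(\mathcal G)^{++}$, and $X_t$ depends only on $\theta_t$ and the sparse statistic $P_{\mathcal G}(S_t)$. In the tridiagonal case, only $2\times2$ matrices and scalars are inverted. For wider patterns it is cheaper to merge neighbouring cliques.

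**Theorem 3.3 (Cost).** *Algorithm 2 uses $O(J\sum_{C\in\mathcal C}|C|^2)$ arithmetic operations per round and stores that many numbers. Given a chordal supergraph with clique number $k+1\ge2$ and $\delta\in(0,1]$, one can construct a cover of width at most $(1+\delta)k$ with $\sum_C|C|^2=O(nk/\delta)$.*

Both results are proved in Appendix A.2. For band size $b$, intervals of length $2b$ starting at every $b$-th coordinate already give width $2b-1$ and $\sum_C|C|^2=O(nb)$.

### 3.3 Regret bound analysis of Clique-SONew

For $B\ge0$ define
$$L(B)=(k+2^{1-J})\ln T+2\ln\Big(1+\frac B\epsilon\Big)+\ln\frac{12n^2J^2}{\gamma},$$
$$P(B)=(1+\gamma)^3\max\Big\{\sqrt{L(B)},\ \frac{L(B)}\rho\Big\}.$$

**Theorem 3.4 (Main theorem).** *Let $\mathcal G$ be any graph, and run Algorithm 2 with a cover of width $k$. For every $u\in\mathbb R^n$, with $B=B_\lambda(u)$ and $W=\sqrt{nT}\,\|u\|_2$,*
$$R_T(u)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\epsilon+\min\Big\{P(B)\,B,\ \ 4W\sqrt{1+2\ln(1+5W/\epsilon)}\Big\}.\tag{2}$$

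We record three choices of the parameters.

**The SONew bound.** Let $\|u\|_2\le D_2$ and take $\epsilon=D_2\sqrt{nT}$. After undoing the rescaling, the second term of (2) gives
$$R_T(u)\le10\sqrt n\,G_\infty D_2\sqrt T .$$
This is the rate of [10, Theorem 3.3], for every graph and without a bound on the iterates.

**Linear time.** Take $\gamma=\frac12$, $J=1$ and $\rho^2=(k+1)\ln(nT)$, so that $\lambda=4(k+1)^2\ln(nT)$. If $\|u\|_2/\epsilon\le(nT)^{O(1)}$, then $L(B)=O(\rho^2)$ and
$$R_T(u)\le\epsilon+O\big(\sqrt{k\ln(nT)}\big)\,B_\lambda(u).\tag{3}$$
With the cover of Theorem 3.3, a round costs $O(nk)$.

**Sharp constant.** For $T\ge8$, take $\gamma=1/\ln T$, $\rho=\ln T$ and $J=1+\lceil\log_2\log_2T\rceil$, so that $\lambda=(k+1)\ln^4T$. For a fixed graph and $B/\epsilon\le T^{O(1)}$,
$$R_T(u)\le\epsilon+(1+o(1))\,B\sqrt{k\ln T+2\ln(1+B/\epsilon)}.\tag{4}$$

To prove the theorem, we give each piece $u^C$ from Lemma 3.2 to one block on $C$ and compare all other blocks with zero. A single damping level would cost a log-determinant of up to $(k+1)\ln T$. Choosing the level according to the gradient variance along $u^C$ saves one of these $k+1$ dimensions. The details are in Appendix A.3.

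| Method, band size $b$ | Factor lost against (1) | Time per round | Memory |
|---|---|---|---|
| SONew [10] | no such guarantee | $O(nb^3)$ | $O(nb)$ |
| Full-matrix parameter-free [7, 20] | $O(\sqrt{n\ln(nT)})$ | $\Omega(n^2)$ | $\Theta(n^2)$ |
| Clique-SONew | $O(\sqrt{b\ln(nT)})$ | $O(nb)$ | $O(nb)$ |

*Table 1: Guarantees for polynomially bounded comparators, omitting additive terms.*

The bound also gives fast rates under curvature, by recentring at the running average as in [7]. Play $x_1=0$ and
$$x_t=\bar x_{t-1}+\frac{w_t}{t-1}\quad(t\ge2),\qquad\text{where }\bar x_t=\frac1t\sum_{s\le t}x_s.$$
Here $w_t$ is the output of Algorithm 2, which is fed the subgradients $g_t\in\partial f_t(x_t)$. These are still assumed to satisfy $\|g_t\|_\infty\le1$.

**Corollary 3.5 (Unknown curvature).** *For every $u$ and every $X\in S_n(\mathcal G)^{++}$, with $V=\langle X,\lambda I+S_T\rangle$,*
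$$\sum_{t=1}^T\Big(\langle g_t,x_t-u\rangle-\frac12\|x_t-u\|_{X^{-1}}^2\Big)\le\epsilon+P(\sqrt T\,V)^2\Big(\frac\lambda2\operatorname{Tr}X+\sum_{t=1}^T\frac{g_t^\top Xg_t}t\Big).$$
*If every $f_t$ is $1$-strongly convex with respect to $\|\cdot\|_{X^{-1}}$, the right side bounds the regret.*

With the linear-time parameters and fixed $n$, $X$ and $\epsilon$, this is $O(\ln^2T)$. The learner does not know $X$. Gradient descent with step $X/t$, which does know $X$, has the bound $\frac12\sum_tg_t^\top Xg_t/t$.

### 3.4 Optimality

Our lower bound uses a parameter of van der Holst [16]; see also [18, Definition 5]. Let $\nu^=(\mathcal G)$ be the largest nullity of a positive semidefinite $M\in S_n(\mathcal G)$ with the *strong Arnold property*: the only symmetric $Y$ with $MY=0$ and $P_{\mathcal G}(Y)=0$ is $Y=0$. Put
$$\kappa(\mathcal G)=\max\Big\{\omega(\mathcal G)-1,\ \frac{\nu^=(\mathcal G)-1}2\Big\}.$$

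**Theorem 3.6 (Lower bound).** *Fix a graph $\mathcal G$ with at least one edge, $\delta\in(0,1)$ and $a>0$. Let $\kappa=\kappa(\mathcal G)$ and $0<\lambda=\lambda(T)\le T^{o(1)}$. There is $c>0$ such that the following hold for all large $T$ and every learner, on linear losses with $\|g_t\|_\infty\le1$.*

*(a) Some loss sequence and some $u$ with $\|u\|_2=1$ satisfy*
$$R_T(u)\ge T^c+B_\lambda(u)\sqrt{(\kappa-\delta)\ln T}.$$

*(b) Suppose that $R_T(0)\le\epsilon$ on every sequence, where $\epsilon>0$. Then some sequence and some $u$ with $B_\lambda(u)=\epsilon T^a$ satisfy*
$$R_T(u)\ge B_\lambda(u)\sqrt{(\kappa+2a-\delta)\ln T}.$$

*For randomized learners, the same holds with expected regret.*

**Proposition 3.7.** *Let $\mathcal G$ have an edge. If it is chordal, then $\kappa(\mathcal G)=\operatorname{tw}(\mathcal G)$. On graphs that exclude a fixed minor, $\kappa(\mathcal G)=\Theta(\operatorname{tw}(\mathcal G))$. On all graphs, $\kappa(\mathcal G)=\Omega(\operatorname{tw}(\mathcal G)^\eta)$ for an absolute constant $\eta>0$.*

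At $B=\epsilon T^a$, the factor in (4) is $(1+o(1))\sqrt{(k+2a)\ln T}$. For chordal graphs this matches part (b) for every $a>0$, so neither coefficient in (4) can be reduced. Part (a) shows that the treewidth term remains when the norm of the comparator is known and an additive $T^{o(1)}$ is allowed. In particular, the asymptotic coefficient of $\sqrt{\ln T}$ can be bounded uniformly over a family of graphs if and only if the family has bounded treewidth.

Finally, the update rule of [10] does have to be changed.

**Proposition 3.8.** *Run tridiagonal SONew [10, Algorithm 1] with any positive damping, weights and step sizes fixed in advance. On some linear losses with $\|g_t\|_\infty\le1$, it has $R_T(0)\ge n/8$ or $R_T(e_1)\ge T/2$.*

By contrast, (3) with $\epsilon=1$ gives $R_T(0)\le1$ and $R_T(e_1)=O(\sqrt T\ln(nT))$ on every sequence, because $B_\lambda(e_1)\le\sqrt{\lambda+T}$. The results of this subsection are proved in Appendix A.4.

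## 4 Related Work

The closest work is SONew [10], which introduced the problem and the statistic $P_{\mathcal G}(S_t)$. Its authors list regret bounds for other graphs as future work. Gupta, Koren and Singer [14] and Xie et al. [22] analyse preconditioners restricted to a class. The guarantees of [22] concern matrix algebras, and that paper gives numerical evidence that monotonicity fails for tridiagonal regularizers. Sketching methods [12, 23] save memory by exploiting low rank. Cutkosky and Sarlos [8] interpolate between diagonal and full-matrix bounds in linear time, with the full-matrix behaviour holding under conditions on the gradients.

Our block learner descends from Cutkosky and Orabona [7] and, most directly, from Mhammedi and Koolen [20]. Their algorithms could be combined with Lemma 3.2 to give a bound of the order of (3), with extra additive terms. Our ellipsoidal constraint avoids the cubic-time step of [20], and the damping levels give the exact constant. Adding iterates is due to Cutkosky [6]. The decomposition of chordal positive semidefinite matrices is classical [2, 21]. We know of no earlier use of it in regret bounds.

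Orthogonal adversaries go back to Abernethy et al. [1]. Chen et al. [4] choose increments orthogonal in the self-normalized metric to show that undamped self-normalized martingales can grow linearly in dimension two. Our adversary uses their step, with bounded increments directed into the two smallest eigendirections. Lattimore [17] showed that a term of order $d\log T$ is necessary in $d$-dimensional regression with adaptive covariates. The term $2\ln(1+B/\epsilon)$ is the usual cost of adapting to the size of the comparator [19]. The triangular grid in Proposition 3.7 is due to Colin de Verdière [5].

## 5 A Worked Example

Partition $[n]$ into consecutive segments of length two or three, unknown to the learner, and let $T\ge4$. Suppose that on each segment, $g_t$ equals a common value $\pm\frac12$ plus a perturbation of at most $1/(2\sqrt T)$ per coordinate. Let $u$ be a unit vector that sums to zero on each segment and has $\|u\|_1=\Omega(\sqrt n)$.

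Let $\mathcal L$ be the Laplacian of the union of the paths on the segments. It is tridiagonal, its nonzero eigenvalues are at least $1$, and $u\perp\ker\mathcal L$. Also $\operatorname{Tr}\mathcal L\le2n$ and $\sum_tg_t^\top\mathcal Lg_t\le n$. Taking $X=\mathcal L+\zeta I$ with $\zeta\downarrow0$ gives $B_\lambda(u)\le\sqrt{n(2\lambda+1)}$. By (3) with $\epsilon=1$, tridiagonal Clique-SONew has
$$R_T(u)=O\big(\sqrt n\,\ln(nT)\big)$$
at $O(n)$ cost per round.

The bound of [10] is of order $\sqrt{nT}$ here. So is the bound of the best diagonal preconditioner, which equals $\sum_i|u_i|\sqrt{(S_T)_{ii}}\ge\|u\|_1\sqrt T/4$. For every matrix algebra, the bound of [22] is at least $\operatorname{Tr}(S_T^{1/2})/\sqrt n$. If the signs are independent and uniform and $T\gg n$, then $S_T$ typically has at least $n/3$ eigenvalues of order $T$, and that bound is also $\Omega(\sqrt{nT})$.

## 6 Conclusions and Future Work

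Sparse second moments suffice to compete with the best sparse preconditioner, and for chordal patterns the treewidth determines the loss to leading order. The results have several limitations:

1. They concern a modified algorithm in the unconstrained setting, with $T$ and $G_\infty$ known.
2. The exact constant for non-chordal graphs is open, and for general graphs our bounds are only polynomially related in the treewidth.
3. We assume exact arithmetic and report no experiments.

## A Supplementary material

### A.1 Properties of the block potential

*Proof of Lemma 3.1.* The vector $v_t$ maximizes $F_t(v)=\langle v,\theta_t\rangle-\frac12\|v\|_{A_t}^2$ over $\|v\|_{A_t}\le\rho$. The maximum is
$$\psi_t=\max_{0\le r\le\rho}\big(rs_t-r^2/2\big).\tag{5}$$

*One step.* Write $g$ for the restriction of $g_t$ to $C$, and put $y=\langle g,v_{t-1}\rangle$ and $d=v_t-v_{t-1}$. Then
$$|y|\le\rho\|g\|_{A_{t-1}^{-1}}\le\rho\sqrt{|C|/\mu}\le\gamma .$$
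Since $A_t\succeq A_{t-1}$, the point $v_t$ is feasible at time $t-1$. Strong concavity gives $F_{t-1}(v_t)\le\psi_{t-1}-\frac12\|d\|_{A_{t-1}}^2$. Hence
$$\begin{aligned}
\psi_t&=F_{t-1}(v_t)-\langle g,v_t\rangle-\tfrac12\langle g,v_t\rangle^2\\
&\le\psi_{t-1}-y-\tfrac12y^2-(1+y)\langle g,d\rangle-\tfrac12\|d\|_{A_t}^2\\
&\le\psi_{t-1}-y-\tfrac12y^2+\tfrac12(1+y)^2\,g^\top A_t^{-1}g .
\end{aligned}$$
We have $\alpha(1+y)^2\le1$ and
$$g^\top A_t^{-1}g=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.$$
Therefore
$$\ln(\Phi_t/\Phi_{t-1})\le-\alpha y-\tfrac12\alpha y^2\le\ln(1-\alpha y).$$
The last step uses $\ln(1-\xi)\ge-\xi-\frac{\xi^2}{2(1-|\xi|)}$ for $|\xi|<1$, together with $\alpha\le1-\alpha\gamma$. Thus $\Phi_t\le\Phi_{t-1}-\langle g_t,z_t\rangle$. Since $\Phi_0=\phi$, we get $\sum_t\langle g_t,z_t\rangle\le\phi-\Phi_T\le\phi$.

*A nonzero comparator.* Put $N=\|x\|_{A_T}$ and $\Delta=\det(A_T/\mu)$. By Cauchy–Schwarz,
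$$\sum_t\langle g_t,z_t-x\rangle\le\phi+Ns_T-\Phi_T .$$
For $r\in[1,\rho]$, (5) gives $s_T\le r/2+\psi_T/r$. Also $\alpha\psi_T=\ln(\Phi_T\sqrt\Delta/\phi)$. Let $c=N/(\alpha r)$, and note that $c/e\le N$ because $\alpha r\ge4/9$. Using $c\ln\Phi-\Phi\le c\ln(c/e)$ for all $\Phi>0$,
$$Ns_T-\Phi_T\le\frac{Nr}2+c\ln\frac{c\sqrt\Delta}{e\phi}\le N\Big(\frac r2+\frac L{2\alpha r}\Big).$$
The choice $r=\min\{\rho,\sqrt{L/\alpha}\}$ makes the bracket at most $\max\{\sqrt{L/\alpha},\,L/(\alpha\rho)\}$.

Finally, $\theta_T\theta_T^\top\preceq TA_T$ gives $s_T\le\sqrt T$. If $\rho\ge\sqrt T$, then $\psi_T=s_T^2/2$, so $s_T\le r/2+\psi_T/r$ for every $r>0$. We may then take $r=\sqrt{L/\alpha}$. ∎

### A.2 Properties of covers

Number the vertices of the chordal supergraph $\tilde{\mathcal G}$ in a perfect elimination order. Let $I_j$ be the set of later neighbours of $j$, and let $C_j=\{j\}\cup I_j$. Each $C_j$ is a clique, and every clique lies in some $C_j$.

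*Proof of Lemma 3.2.* Put $A=\lambda I+S_T$ and fix $X\in S_n(\mathcal G)^{++}$. Eliminating vertex $j$ changes only entries indexed by the clique $C_j$. By induction, the Cholesky factorization $X=\sum_j\ell_j\ell_j^\top$ therefore has $\ell_j$ supported on $C_j$.

Let $c_j=\ell_j^\top X^{-1}u$. Then $u=\sum_jc_j\ell_j$ and $\sum_jc_j^2=\|u\|_{X^{-1}}^2$. By Cauchy–Schwarz,
$$\sum_j\|c_j\ell_j\|_A\le\|u\|_{X^{-1}}\Big(\sum_j\ell_j^\top A\ell_j\Big)^{1/2}=\|u\|_{X^{-1}}\sqrt{\langle X,A\rangle}.$$
Assign each $c_j\ell_j$ to a member of $\mathcal C$ containing $C_j$, and let $u^C$ be the sum of the vectors assigned to $C$. By the triangle inequality, $\sum_C\|u^C\|_A$ obeys the same bound. The minimum of this sum over all splittings is attained, because $A\succ0$. It does not depend on $X$, so it is at most $B_\lambda(u)$. ∎

*Proof of Theorem 3.3.* The Sherman–Morrison formula and the matrix determinant lemma update $A_t^{-1}$ and $\det A_t$ in $O(|C|^2)$ operations. The singleton blocks cost $O(n)$, and $n\le\sum_C|C|^2$. This proves the first claim.

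If $\delta k<2$, the cover $\{C_j\}$ has $\sum_j|C_j|^2\le n(k+1)^2\le8nk/\delta$. Otherwise let $s=\lfloor\delta k/2\rfloor\ge\delta k/4$. Adding bridges if necessary, assume that $\tilde{\mathcal G}$ is connected. The parent map $p(j)=\min I_j$ then defines a tree rooted at $n$. Since $I_j$ is a clique,
$$C_j\subseteq\{j\}\cup C_{p(j)}.\tag{6}$$

While more than $2s$ vertices remain, choose a deepest vertex $p$ with at least $s$ remaining proper descendants. Each of its child subtrees has at most $s$ vertices. Some union $Q$ of these subtrees therefore has $s\le|Q|\le2s-1$. Output $Q\cup C_p$ and delete $Q$ from the tree. At the end, output the set of remaining vertices.

By (6), $Q\cup C_p$ contains $C_j$ for every $j\in Q$. The last set is closed under taking parents, so it also contains $C_j$ for each of its members $j$. There are at most $\min\{n,n/s+1\}$ sets, each of size at most $k+2s\le(1+\delta)k$. As $k\le n$, their squared sizes sum to $O(nk/\delta)$. ∎

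### A.3 Regret bound analysis

#### A.3.1 Choosing the damping level

**Lemma A.1.** *Let $x\ne0$ be supported on $C\in\mathcal C$, and let $S=(S_T)_{CC}$. For some $0\le j<J$,*
$$\|x\|_{\lambda\tau_jI+S}^2\le(1+\gamma)\|x\|_{\lambda I+S}^2\qquad\text{and}\qquad\det\Big(I+\frac S{\lambda\tau_j}\Big)\le\frac2\gamma\,T^{\,k+2^{1-J}}.$$

*Proof.* We may assume $\|x\|_2=1$. Since $\operatorname{Tr}S\le(k+1)T\le\lambda T/4$, the number $h=1+x^\top Sx/\lambda$ lies in $[1,T]$. Let $j\ge0$ be the smallest index with $\gamma h<\tau_{j+1}$. We have $j<J$, because $\tau_J=T$. Either $\tau_j=1$ or $\tau_j\le\gamma h$, so
$$\|x\|_{\lambda\tau_jI+S}^2=\lambda(h+\tau_j-1)\le(1+\gamma)\lambda h .$$
This is the first claim.

For the second, apply Hadamard's inequality in an orthonormal basis containing $x$:
$$\det\Big(I+\frac S{\lambda\tau_j}\Big)\le\Big(1+\frac h{\tau_j}\Big)\Big(1+\frac T{4\tau_j}\Big)^k\le\frac{2\tau_{j+1}}{\gamma\tau_j}\Big(\frac T{\tau_j}\Big)^k .$$
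Here we used $T/\tau_j\ge\sqrt T>4/3$. For $j=0$, the right side equals $\frac2\gamma T^{k+2^{1-J}}$. For $j\ge1$ we have $\tau_{j+1}=\tau_j^2$, and it equals $\frac2\gamma T^k\tau_j^{1-k}\le\frac2\gamma T^k$. ∎

#### A.3.2 Proof of Theorem 3.4

Give each block a comparator supported on its coordinates, so that these comparators sum to $u$. Then $\sum_t\langle g_t,w_t-u\rangle$ is the sum of the regrets of the blocks. All blocks satisfy the hypotheses of Lemma 3.1, and their parameters $\phi$ sum to at most $\epsilon$.

*First bound.* Split $u$ by Lemma 3.2. Give each nonzero $u^C$ to the block on $C$ whose level is supplied by Lemma A.1, and give zero to all other blocks. For the chosen block, $\|u^C\|_{A_T}^2\le(1+\gamma)\|u^C\|_{\lambda I+S_T}^2\le\frac32B^2$. Hence
$$\ln\det\frac{A_T}{\lambda\tau_j}+2\ln\frac{2nJ\|u^C\|_{A_T}}\epsilon\le(k+2^{1-J})\ln T+\ln\frac{12n^2J^2B^2}{\gamma\epsilon^2}\le L(B).$$
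By Lemma 3.1, the total regret is at most
$$\epsilon+P(B)\sum_C\|u^C\|_{\lambda I+S_T}\le\epsilon+P(B)B .$$

*Second bound.* Give $u_ie_i$ to the $i$-th block of step 3, and zero to all other blocks. For that block $4T\le A_T\le5T$. The last case of Lemma 3.1 applies with
$$L_i=1+2\ln\big(1+2n\sqrt{5T}\,|u_i|/\epsilon\big).$$
By Jensen's inequality and $\|u\|_1\le\sqrt n\|u\|_2$, the average of the $L_i$ is at most $1+2\ln(1+5W/\epsilon)$. By Cauchy–Schwarz, the total regret is at most
$$\epsilon+\tfrac32\sqrt{5T}\sum_i|u_i|\sqrt{L_i}\le\epsilon+4W\sqrt{1+2\ln(1+5W/\epsilon)}.\qquad∎$$

#### A.3.3 Proof of Corollary 3.5

Let $d_t=x_t-\bar x_{t-1}=w_t/(t-1)$ for $t\ge2$, so that $\bar x_t-\bar x_{t-1}=d_t/t$. Summation by parts and the running-variance identity give
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle=\sum_{t=2}^T\Big(\langle g_t,d_t\rangle+\frac{\langle\theta_t,d_t\rangle}t\Big)+\langle\theta_T,u-\bar x_T\rangle,$$
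$$\sum_{t=1}^T\|x_t-u\|_{X^{-1}}^2=\sum_{t=2}^T\frac{t-1}t\|d_t\|_{X^{-1}}^2+T\|u-\bar x_T\|_{X^{-1}}^2 .$$
By Young's inequality, the left side of the corollary is at most
$$\sum_{t=2}^T\frac{\langle g_t,w_t\rangle}{t-1}+\sum_{t=2}^T\frac{\|\theta_t\|_X^2}{2t(t-1)}+\frac{\|\theta_T\|_X^2}{2T}.\tag{7}$$
Put $p_t=1/(t(t-1))$ for $2\le t<T$ and $p_T=1/(T-1)$. Then $\sum_{s\ge t}p_s=1/(t-1)$. Let $Z_t=\sum_{s\le t}\langle g_s,w_s\rangle$. Since $w_1=0$, expression (7) equals $\sum_{t\ge2}p_t\big(Z_t+\frac12\|\theta_t\|_X^2\big)$.

Apply Theorem 3.4 to $g_1,\dots,g_t$ followed by zeros, with comparator $X\theta_t$. Let $V_t=\langle X,\lambda I+S_t\rangle$. The benchmark of this comparator is at most $\|\theta_t\|_X\sqrt{V_t}\le\sqrt T\,V$. Since $P(\cdot)$ is nondecreasing, with $P=P(\sqrt T\,V)$ we obtain
$$Z_t+\|\theta_t\|_X^2\le\epsilon+P\|\theta_t\|_X\sqrt{V_t}\le\epsilon+\tfrac12\|\theta_t\|_X^2+\tfrac12P^2V_t .$$
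So (7) is at most $\epsilon+\frac12P^2\sum_{t\ge2}p_tV_t$. Finally,
$$\sum_{t\ge2}p_tV_t=\lambda\operatorname{Tr}X+g_1^\top Xg_1+\sum_{t\ge2}\frac{g_t^\top Xg_t}{t-1}\le\lambda\operatorname{Tr}X+2\sum_{t\ge1}\frac{g_t^\top Xg_t}t.\qquad∎$$

### A.4 Lower bounds

#### A.4.1 A subspace on which sparse matrices act like full ones

**Lemma A.2.** *Let $(r,\beta_0)$ be $(\omega(\mathcal G),0)$ or $(\nu^=(\mathcal G),\frac12)$. There are an $r$-dimensional subspace $U\subseteq\mathbb R^n$ and a constant $c_{\mathcal G}$ with the following property. If all $g_t$ lie in the Euclidean unit ball of $U$, then every unit vector $u\in U$ satisfies*
$$B_\lambda(u)^2\le u^\top S_Tu+c_{\mathcal G}(1+\lambda)T^{\beta_0}.$$

*Proof.* We use that $X\succ0$ and $X\succeq uu^\top$ imply $\|u\|_{X^{-1}}\le1$.

In the first case, let $U$ consist of the vectors supported on a largest clique. Taking $X=uu^\top+\zeta I$ with $\zeta\downarrow0$ gives $B_\lambda(u)^2\le u^\top S_Tu+\lambda$.

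In the second case, let $M$ attain $\nu^=(\mathcal G)$, scaled so that its nonzero eigenvalues are at least $1$. Let $U=\ker M$, and let the columns of $K$ be an orthonormal basis of $U$. By the strong Arnold property, the map $Z\mapsto P_{\mathcal G}(KZK^\top)$ is injective on symmetric $r\times r$ matrices. Its adjoint $X\mapsto K^\top XK$, defined on $S_n(\mathcal G)$, is therefore onto.

Using a fixed linear right inverse, choose $X_0\in S_n(\mathcal G)$ so that $E=X_0-uu^\top$ satisfies $K^\top EK=0$ and $\|E\|_2\le c$. The constant $c$ does not depend on $u$. For $x=x_1+x_2$ with $x_1\in U$ and $x_2\perp U$, and for $\zeta\in(0,1]$,
$$x^\top Ex\ge-2c\|x_1\|_2\|x_2\|_2-c\|x_2\|_2^2\ge-\zeta\|x\|_2^2-(c+c^2/\zeta)\,x^\top Mx .$$
Hence
$$X=X_0+2\zeta I+(c+c^2/\zeta)M$$
lies in $S_n(\mathcal G)$ and satisfies $X\succeq uu^\top+\zeta I$. Its trace is $O_{\mathcal G}(1/\zeta)$. Since $g_t\in U$, we also have $g_t^\top Xg_t\le\langle u,g_t\rangle^2+2\zeta$. Take $\zeta=T^{-1/2}$. ∎

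#### A.4.2 The adversary

**Lemma A.3.** *Let $U$ have dimension $r\ge2$. Let $m\ge1$ and $T>r(m+1)$, and let $g_1,\dots,g_m$ lie in the unit ball of $U$. Against any deterministic learner, the sequence can be continued with unit vectors of $U$ so that $\langle g_t,w_t\rangle\ge0$ for all $t>m$ and the following holds. There are a unit vector $u\in U$ and $\sigma>0$ with $\sigma^2\ge\max\{m,u^\top S_Tu\}$ and*
$$\langle u,\theta_T\rangle\ge\sigma\sqrt{\frac{\|\theta_m\|_2^2}m+(r-1)\ln\frac T{r(m+1)}}.$$

*Proof.* We work inside $U$. For $t\ge m$, put
$$A_t=mI+\sum_{m<s\le t}g_sg_s^\top\succeq S_t,\qquad q_t=\theta_t^\top A_t^{-1}\theta_t .$$
In round $t>m$, consider the plane spanned by eigenvectors for the two smallest eigenvalues of $A_{t-1}$. It contains a unit vector orthogonal to $A_{t-1}^{-1}\theta_{t-1}$. Let $g_t$ be this vector, with the sign chosen so that $\langle g_t,w_t\rangle\ge0$.

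Orthogonality gives $A_t^{-1}\theta_{t-1}=A_{t-1}^{-1}\theta_{t-1}$. With $\xi_t=g_t^\top A_{t-1}^{-1}g_t$, it follows that
$$q_t-q_{t-1}=g_t^\top A_t^{-1}g_t=\frac{\xi_t}{1+\xi_t}.\tag{8}$$
The number $1/\xi_t$ is at most the second smallest eigenvalue of $A_{t-1}$. That eigenvalue is at most $\operatorname{Tr}(A_{t-1})/(r-1)=m+(t-1)/(r-1)$. Thus
$$q_T-q_m\ge\sum_{t=m+1}^T\frac{r-1}{(r-1)(m+1)+t-1}\ge(r-1)\ln\frac T{r(m+1)}>0 .$$
Let $u$ be the unit vector along $A_T^{-1}\theta_T$, and let $\sigma=\|u\|_{A_T}$. Then $\langle u,\theta_T\rangle=\sigma\sqrt{q_T}$ and $q_m=\|\theta_m\|_2^2/m$. The bounds on $\sigma$ follow from $A_T\succeq mI$ and $A_T\succeq S_T$. ∎

#### A.4.3 Proof of Theorem 3.6

On a fixed sequence of linear losses, the expected regret of a randomized learner equals the regret of the learner that plays $\mathbb Ew_t$. So we may assume that the learner is deterministic.

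Choose the case of Lemma A.2 with $(r-1)(1-\beta_0)=\kappa$. Since $\kappa\ge1$, we have $r\ge2$. Fix $\beta\in(\beta_0,1)$ with $(r-1)(1-\beta)>\kappa-\delta/3$, and put $m=\lceil T^\beta\rceil$. For large $T$,
$$(r-1)\ln\frac T{r(m+1)}\ge(\kappa-\delta/3)\ln T .$$
Also $(1+\lambda)T^{\beta_0}=o(m)$. By Lemma A.2, any pair $(u,\sigma)$ from Lemma A.3 therefore satisfies
$$B_\lambda(u)\le(1+o(1))\,\sigma,\tag{9}$$
uniformly over learners.

(a) Take $g_1=\dots=g_m=0$ and continue by Lemma A.3. The learner's total loss is nonnegative, so
$$R_T(u)\ge\langle u,\theta_T\rangle\ge\sigma+\sigma\big(\sqrt{(\kappa-\delta/3)\ln T}-1\big).$$
Use $\sigma\ge T^{\beta/2}$ in the first term and (9) in the second. This proves (a) with $c=\beta/2$.

(b) Fix $a'\in(0,a)$ with $2a'>2a-\delta/3$. Let $g_1,\dots,g_m$ be independent uniform signs times a fixed unit vector of $U$. If $x\to\infty$ and $x=o(m^{1/6})$, the probability that a sum of $m$ such signs exceeds $x\sqrt m$ is asymptotic to the standard normal tail at $x$ [13, §VII.6]. Hence the event
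$$\mathcal E=\big\{\|\theta_m\|_2^2\ge2a'm\ln T\big\}$$
has probability $T^{-a'-o(1)}$, which is at least $T^{-a}$ for large $T$.

Let $Y=\epsilon-\sum_{t\le m}\langle g_t,w_t\rangle$. Its mean is $\epsilon$. It is nonnegative, because the sequence could be continued with zeros and $R_T(0)\le\epsilon$. Some outcome in $\mathcal E$ therefore has $Y\le\epsilon T^a$.

Fix that outcome and continue by Lemma A.3. The learner's total loss is at least $-\epsilon T^a$. Rescale $u$ so that $B_\lambda(u)=\epsilon T^a$. By (9) and homogeneity,
$$R_T(u)\ge B_\lambda(u)\Big((1-o(1))\sqrt{(\kappa+2a-2\delta/3)\ln T}-1\Big).$$
This proves (b) for large $T$. ∎

**Remark A.4 (Damping is necessary).** The construction of [4] rules out $\lambda=0$. Work on the two coordinates of an edge, starting from $A_0=2^{-T}I$. Choose directions and signs as in Lemma A.3, but scale $g_t$ so that $\xi_t=1$. Then $g_tg_t^\top\preceq A_{t-1}\preceq2^{t-1-T}I$, so $\|g_t\|_2\le1$. By (8), $q_T=T/2$. For every positive multiple $u$ of $A_T^{-1}\theta_T$ we get
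$$R_T(u)\ge\sqrt{T/2}\,\|u\|_{A_T}\ge\sqrt{T/2}\,B_0(u).$$

#### A.4.4 Proof of Proposition 3.7

We use four published facts.

- The parameter $\nu^=$ is minor monotone [16].
- $\nu^=(\mathcal G)\le\operatorname{tw}(\mathcal G)+1$ [18, Lemma 3 and Theorem 8].
- A graph of treewidth $k$ that excludes a fixed minor has a square grid minor of side $\Omega(k)$ [9].
- Every graph of treewidth $k$ has a square grid minor of side $\Omega(k^\eta)$, for an absolute constant $\eta>0$ [3].

We always have $\omega(\mathcal G)-1\le\operatorname{tw}(\mathcal G)$, with equality for chordal graphs. By the second fact, $\kappa(\mathcal G)\le\operatorname{tw}(\mathcal G)$, again with equality for chordal graphs. For the other claims, it suffices to show that the $r\times2r$ grid has $\nu^=\ge r$.

Consider the triangular grid with vertices $(h,i)$, where $0\le h<r$ and $1\le i\le r-h$. Its edges are those of the triangles $\{(h,i),(h,i+1),(h+1,i)\}$. It is a minor of the $r\times2r$ grid: obtain $(h,i)$ by contracting columns $h+2i-1$ and $h+2i$ in row $h$.

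Define $M\succeq0$ by summing over these triangles:
$$x^\top Mx=\sum\big(x_{h+1,i}-x_{h,i}-x_{h,i+1}\big)^2 .$$
Its kernel has dimension $r$. It is the range of the matrix $K$ whose row $(h,i)$ is $v_{h,i}^\top$, where $v_{h,i}=\sum_{j=0}^h\binom hje_{i+j}$. A symmetric $Y$ with $MY=0$ has the form $KZK^\top$ with $Z$ symmetric. If its diagonal vanishes, then $v_{h,i}^\top Zv_{h,i}=0$ for all $h$ and $i$. Induction on $h$ gives $Z_{i,i+h}=0$, so $Y=0$. Thus $M$ has the strong Arnold property. ∎

#### A.4.5 Proof of Proposition 3.8

SONew starts from $w_1=0$ and $H_0=h_0I$. It sets $H_t=H_{t-1}+c_tP_{\mathcal G}(g_tg_t^\top)$ and $w_{t+1}=w_t-\eta_tX_tg_t$, with positive $h_0,c_t,\eta_t$. Whenever $H_t$ is diagonal, its preconditioner is $X_t=H_t^{-1}$. Put $h_t=h_0+\sum_{s\le t}c_s$ and $\Sigma=\sum_{t<T}\eta_t/h_t$.

Suppose $\Sigma\le\frac12$, and take $g_t=-e_1$. The first coordinate of $w_t$ never exceeds $\Sigma$, so $R_T(e_1)\ge T/2$.

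Suppose $\Sigma>\frac12$. Let $z$ be the indicator vector of the odd coordinates, and take $g_t=(-1)^tz$. Then $H_t$ is diagonal, and
$$\langle g_t,w_t\rangle+\langle g_{t+1},w_{t+1}\rangle=\langle g_t,w_t-w_{t+1}\rangle=\eta_t\|z\|_2^2/h_t .$$
Summing over $t<T$ and using $w_1=0$ gives $R_{T-1}(0)+R_T(0)=\Sigma\|z\|_2^2\ge n/4$. Hence $R_T(0)\ge n/8$, either on this sequence or on the one with $g_T$ replaced by zero. ∎
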